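\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Sharp thresholds for estimating multi-type offspring distributions from unlinked family-size samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample of $r_k$ individuals is taken from generation $k$ of a supercritical multi-type branching process, and each reports the composition of the brood it was born in. Parent types, links between samples and population sizes are not recorded. The limiting law of a report is a mixture of the offspring distributions, and we determine when its components can be recovered without a parametric model. Let $\rho$ and $\lambda$ be the largest and smallest moduli of the eigenvalues of the mean matrix. Under genericity conditions, and when every individual has children, consistent estimation is possible if and only if
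$I_n=\sum_{k\le n}\big(r_k^2\rho^{-2k}+r_k(\lambda/\rho)^{2k}\big)$
diverges, and $I_n^{-1/2}$ is the minimax rate. When the series converges, we identify exactly which part of the model remains estimable. When individuals may be childless, the zero-truncated distributions have a different sharp threshold: with two types and $\lambda<\rho^{3/4}$ they cannot be estimated even if $r_k$ is of order $\rho^k$. Our estimators need only second moments, and the lower bounds hold already for bounded broods.
\end{abstract}

\section{Introduction}\label{sec:intro}

A population with $l\ge2$ types of individuals evolves as a supercritical Galton--Watson process, in which an individual of type $i$ reproduces according to a distribution $p_i$. In family-size sampling, some members of a generation are chosen at random and each states how many children of each type its parent had. The type of the parent is not reported. Contador and Hanlon \cite{CH} showed that reports from a late generation follow a size-biased mixture $p_S$ of $p_1,\dots,p_l$. A mixture does not determine its components, and their paper ends with two problems. Can the individual distributions be estimated, with no parametric assumption, by sampling several generations? What changes when individuals may have no children? We solve both problems for generic mean matrices, by giving necessary and sufficient conditions on the sample sizes and estimators with optimal rates. The information comes from the small deviations of the type proportions from their limit. These perturb the weights of the mixture, and they can be measured in the preceding generation.

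Family-size sampling of one generation was studied for a single type in \cite{MM} and for several types in \cite{CH}; see \cite{BHT} for a recent bound on the probability of sampling siblings. Most other work uses generation counts. Lockhart \cite{Lo} proved that the counts of a one-type process allow consistent estimation of essentially nothing but the offspring mean and variance, and \cite{BHK} extends this to controlled processes. Binomially thinned counts are treated in \cite{MT,KP}. For several types, \cite{AK,MaT} estimate means and covariances, mainly from offspring classified by the type of the parent. The closest work in spirit is \cite{BS}, which estimates the transition matrix of a fixed number of Markov chains from noisy aggregate counts. To our knowledge, no earlier work recovers the full offspring distributions from reports without parent types, or determines how large the samples must be.

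Counts and distributions are row vectors. We write $|\cdot|$ for the $L_1$ norm, $\|\cdot\|$ for the Euclidean norm of a vector or the Hilbert--Schmidt norm of a matrix, $\one$ for a column of ones, $e_1,\dots,e_l$ for the canonical basis and $\delta_u$ for the unit mass at $u$. Let $\cS=\mathbb N^l\setminus\{0\}$. The unknown parameter is the $l\times\cS$ matrix $P=(p_i(u))$. Let $B$ be the $\cS\times l$ matrix whose row $u$ is the vector $u$, so that $M=PB$ is the \textbf{reproduction matrix}. Let $Z_k$ be the vector of type counts in generation $k$, with $Z_0$ fixed and $|Z_0|=1$. Let $N_k(u)$ be the number of members of generation $k-1$ with offspring vector $u\in\cS$. Then
\begin{equation}\label{eq:rec}
Z_k=N_kB,\qquad \E(N_k\mid Z_{k-1})=Z_{k-1}P .
\end{equation}

\begin{ass}\label{a1}
Each $p_i$ has a finite covariance matrix $\Sigma_i$. Some power of $M$ has only positive entries, and the largest eigenvalue $\rho$ of $M$ exceeds $1$.
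\end{ass}

Let $b$ be the positive left eigenvector for $\rho$, with $|b|=1$. We use the Kesten--Stigum theorem \cite{KS1} in the following form.

\begin{thm}\label{thm:KS}
Under Assumption \ref{a1}, $\rho^{-k}Z_k\to Wb$ almost surely, where the scalar $W$ is almost surely positive on the event of survival.
\end{thm}

List the eigenvalues as $\rho=\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_l|$ and put $\mu_j=\lambda_j/\rho$.

\begin{ass}\label{a2}
\begin{itemize}
\item[i)] The eigenvalues are simple and nonzero, and none has modulus $\sqrt\rho$.
\item[ii)] With $\Sigma=\sum_ib_i\Sigma_i$, the right eigenvector $h_j$ for $\lambda_j$ satisfies $h_j^*\Sigma h_j>0$ for every $j\ge2$.
\end{itemize}
\end{ass}

Part i) excludes a Lebesgue null set of matrices, and part ii) holds as soon as one $\Sigma_i$ is invertible. We choose left eigenvectors $v_j$ with $v_1=b$ and $v_ih_j=1\{i=j\}$. Real eigenvalues are given real eigenvectors, and conjugate eigenvalues conjugate ones. Let $d_+$ be the number of eigenvalues with $|\lambda_j|^2>\rho$.

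From each generation $k\ge1$ we draw $R_k=\min(r_k,|Z_k|)$ individuals without replacement, independently across generations given the population. Their reports are $X_{k,1},\dots,X_{k,R_k}\in\cS$, and $O_k(u)$ is the number of reports equal to $u$. The data at time $n$ are $O_1,\dots,O_n$. The limiting law of one report, found in \cite{CH}, is $p_S(u)=\rho^{-1}|u|\,(bP)(u)$.

\begin{ass}\label{a3}
The positive integers $r_k$ are deterministic and satisfy:
\begin{itemize}
\item[i)] $r_{k+1}/r_k\to\beta>1$, and $f_k=r_k\rho^{-k}$ is bounded.
\item[ii)] $\beta|\mu_j|^2\ne1$ for all $j$.
\end{itemize}
\end{ass}

Thus $\beta\le\rho$, and $f_k$ is the order of the sampling fraction. We call $\lambda_j$ \textbf{visible} if $\beta|\mu_j|^2>1$. The number $d$ of visible eigenvalues satisfies $1\le d\le d_+$.

Assumptions \ref{a1}--\ref{a3} are in force throughout. We write $\P_P$ for the law of the data conditional on survival, and $O_P$ statements refer to the process conditioned on survival. Lower bounds are proved inside two small classes of models, which makes them stronger. For $K\ge2$, the class $\cP_K$ consists of the models satisfying our assumptions in which every $p_i$ has support $\cS_K=\{u:1\le|u|\le K\}$. The class $\cP_K^0$ is defined in the same way with support $\cS_K\cup\{0\}$.

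Section \ref{sec:prelim} relates the samples of consecutive generations. Section \ref{sec:main} contains the main results, Theorems \ref{thm:main}, \ref{thm:class} and \ref{thm:zero}, preceded by the approximation on which their lower bounds rest. Section \ref{sec:ex} applies them to respondent-driven sampling, and Section \ref{sec:disc} discusses their scope. The proofs are in Appendix \ref{sec:proof}.

\section{Sampling consecutive generations}\label{sec:prelim}

\subsection{Fluctuations of the type proportions}

Eigenvalues of modulus above $\sqrt\rho$ leave a lasting trace of the early generations, while the others contribute only fluctuations of order $\rho^{k/2}$. This dichotomy is due to Kesten and Stigum \cite{KS2}. We include a short proof of the version that we need.

\begin{lem}\label{lem:pop}
For $j\le d_+$ the limit $W_j=\lim_k\lambda_j^{-k}Z_kh_j$ exists almost surely and is almost surely nonzero on survival. Moreover $W_1=W$ and
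\[
\E\Big\|Z_k-\sum_{j\le d_+}W_j\lambda_j^kv_j\Big\|^2\le C\rho^k .
\]
\end{lem}

\subsection{Sampling two generations}

Define
\[
T_k=\frac1{R_k}\sum_{t=1}^{R_k}\frac1{|X_{k,t}|},\qquad
U_k=\frac1{R_k}\sum_{t=1}^{R_k}\frac{X_{k,t}}{|X_{k,t}|},\qquad
V_k(u)=\frac{O_k(u)}{|u|\,R_kT_k}.
\]
The first two statistics are the estimators of $1/\rho$ and $b$ proposed in \cite{CH}. The third is the empirical distribution of the reports with the size bias removed.

\begin{lem}\label{lem:reg}
Let $\zeta_k=\sum_{j\le d}W_j\mu_j^kv_j$. Then
\[
U_k=\frac{\zeta_k}{\zeta_k\one}+O_P(r_k^{-1/2}),\qquad
V_{k+1}=\frac{\zeta_kP}{\zeta_kP\one}+O_P(r_k^{-1/2}).
\]
In particular, if $p_i(0)=0$ for all $i$, then
\begin{equation}\label{eq:reg}
V_{k+1}=U_kP+O_P(r_k^{-1/2}).
\end{equation}
\end{lem}

Equation \eqref{eq:reg} is an ecological regression in the sense of Goodman \cite{Go}. Its regressors are measured with error, and they become collinear since $U_k\to b$. Heuristically, there are two sources of information in the direction $v_j$. The trace $W_j\mu_j^k$ has squared signal-to-noise ratio $r_k|\mu_j|^{2k}$. A fluctuation of order $\rho^{-k/2}$ produces a correlation of order $f_k$ between consecutive samples, and such a correlation carries information of order $f_k^2$. We will prove that there is no further source.

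Lemma \ref{lem:reg} also marks a limit of the i.i.d.\ approximation. With two types and $\lambda_2$ visible, $\sqrt{r_k}\,\|U_k-b\|\to\infty$ in probability. If $|\lambda_2|>\rho^{3/4}$, this can happen under the condition $r_k^2\rho^{-k}\to0$ of \cite{CH}, so the statements there about growing samples need a restriction on $\lambda_2$. We do not use those statements.

\section{Joint sampling distribution and estimation}\label{sec:main}

\subsection{A Gaussian approximation of the whole sequence of samples}\label{sec:gauss}

Fix a compact subset $\cK$ of $\cP_K$ or of $\cP_K^0$, restrict the index $u$ to $\cS_K$, and let $\rho_0=\min_\cK\rho$. For $P\in\cK$ choose a real basis $a_1=b,a_2,\dots,a_{d_+}$ of the span of $v_1,\dots,v_{d_+}$, continuous in $P$, with $a_jh_1=0$ for $j\ge2$. In all our applications it consists of the real and imaginary parts of the $v_j$, in order.

Let $\Psi(x)(u)=|u|x(u)/\sum_{u'}|u'|x(u')$ be the size-biasing map, so that $p_S=\Psi(bP)$. Let $x\mapsto xD$ be its derivative at $bP/\rho$. Put
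\begin{gather*}
\Xi=\sum_ib_i(\diag p_i-p_i^\top p_i),\qquad \Omega=\diag p_S-p_S^\top p_S,\\
G(i)=\begin{cases}\sum_{j>d_+}\lambda_j^ih_jv_j,& i\ge0,\\[2pt] -\sum_{j\le d_+}\lambda_j^ih_jv_j,& i<0,\end{cases}
\qquad
F(i)=\rho^{-(i+1)/2}\big[1\{i=0\}\Id+BG(i-1)P\big]D .
\end{gather*}
For integers $k_0<m$ set $n_k=K^{k_0}\rho^{k-k_0}$ and $\alpha=m^2\rho_0^{-m/2}$. For $\xi\in[-1,1]^{d_+}$ set
\[
\Theta(\xi)=n_m\Big(b+\alpha\sum_{j\le d_+}\xi_ja_j\Big),\quad
L_k=n_k(1+\alpha\xi_1),\quad
\varphi_k=\frac{r_k}{L_k},\quad
q_k=\Psi\big(\Theta(\xi)M^{k-m-1}P\big).
\]
Here $L_k$, $\varphi_k$ and $q_k$ are the approximate size, the sampling fraction and the law of a report in a population that evolves deterministically from $\Theta(\xi)$ at time $m$.

Now take $\xi$ uniform on the cube, $g_k\sim\mathcal N(0,\Xi)$ and $\gamma_k\sim\mathcal N(0,\Omega)$, all independent, and define for $k>m$
\begin{equation}\label{eq:gauss}
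\widetilde O_k=r_kq_k+\sqrt{r_k}\Big(\sqrt{\varphi_k}\,\eta_k+\sqrt{1-\varphi_k}\,\gamma_k\Big),\qquad \eta_k=\sum_{j>m}g_jF(k-j).
\end{equation}
Round all coordinates of $\widetilde O_k$ but the last to the nearest integer, and adjust the last so that the sum remains $r_k$. Let $\mathbb G_{P,m}$ be the law of the resulting infinite sequence.

\begin{thm}\label{thm:gauss}
Fix $k_0$ large enough. There are numbers $\epsilon_m\to0$ and $c_m>0$, and outcomes $o_m$ of the first $m$ samples, such that for all large $m$, all $P\in\cK$ and all measurable sets $A$,
\[
\P_P\big((O_1,\dots,O_m)=o_m,\ (O_k)_{k>m}\in A\big)\ge c_m\big(\mathbb G_{P,m}(A)-\epsilon_m\big).
\]
\end{thm}

Two models whose Gaussian sequences are close therefore cannot be told apart reliably. The idea of starting from a large generation and summing the errors of local limit theorems is Lockhart's \cite{Lo}. The additional difficulty here is that the data determine the visible ratios $W_j/W$ exactly, and these depend on all later reproduction. Spreading the starting state over a wide cube makes the limits $W_j$ nearly independent of that reproduction.

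\subsection{Estimation of the offspring distributions}\label{sec:est}

In this subsection and the next, $p_i(0)=0$ for all $i$, as in \cite{CH}. We use one estimator for each source of information.

The first uses only the last $l+1$ samples. Let $\mathbf U_n$ have rows $U_{n-l},\dots,U_{n-1}$, and let $\mathbf V_n$ have rows $V_{n-l+1},\dots,V_n$. Let $\mathbf U_n^\dagger$ be the pseudo-inverse of $\mathbf U_n$ after its singular values below $nr_n^{-1/2}$ have been replaced by zero. The second uses all samples, with $U_{k-1}$ as an instrument for $U_k$, a device that goes back to Reiers{\o}l \cite{Re}. With $w_k=r_k^2\beta^{-k}$, set
\[
\widetilde P_n=\mathbf U_n^\dagger\mathbf V_n,\qquad
\overline P_n=\Big(\sum_{k=2}^{n-1}w_kU_{k-1}^\top U_k\Big)^{-1}\sum_{k=2}^{n-1}w_kU_{k-1}^\top V_{k+1},
\]
and put $\overline P_n=0$ if the inverse does not exist. Let $\widehat P_n=\widetilde P_n$ if no singular value of $\mathbf U_n$ is below the cutoff, and $\widehat P_n=\overline P_n$ otherwise. This estimator depends only on the data and the design. Define
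\begin{equation}\label{eq:info}
I_n=\sum_{k=1}^n\Big(r_k^2\rho^{-2k}+r_k\,|\lambda_l/\rho|^{2k}\Big).
\end{equation}

\begin{thm}\label{thm:main}
\begin{itemize}
\item[i)] If $I_\infty=\infty$, then $\|\widehat P_n-P\|=O_P(I_n^{-1/2})$. The bound is uniform on every compact subset of $\cP_K$ on which the eigenvalues are constant.
\item[ii)] Every $P\in\cP_K$ belongs to a line segment $\cK\subset\cP_K$, on which $M$ and $p_S$ are constant, with the following property. For some $c>0$, every $n$ and every estimator $P'_n$ based on the first $n$ samples,
\[
\sup_{Q\in\cK}\P_Q\big(\|P'_n-Q\|\ge cI_n^{-1/2}\big)\ge c .
\]
If $I_\infty<\infty$, no estimator is consistent at every point of $\cK$.
\end{itemize}
\end{thm}

The criterion involves the eigenvalue of \emph{smallest} modulus. If $|\lambda_l|^2>\rho$, an exponentially small fraction of the population can suffice, and the error then decays exponentially in $n$. If $|\lambda_l|^2<\rho$, estimation is possible exactly when $\sum f_k^2=\infty$. In that case the rate is at best $n^{-1/2}$, although exponentially many reports have been collected.

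\subsection{Estimable parameters below the threshold}

If $\sum f_k^2=\infty$, all of $P$ is estimable by Theorem \ref{thm:main}. The next theorem describes the remaining case. Let $\mathcal V$ be the space of real vectors in the span of $v_1,\dots,v_d$, and let $\Pi_P$ be the matrix of the orthogonal projection onto $\mathcal V$. The \textbf{visible part} $\Pi_PP$ of the model records $\mathcal V$ and the signed mixtures $\sum_ix_ip_i$ for $x\in\mathcal V$.

\begin{thm}\label{thm:class}
Suppose that $\sum_kr_k^2\rho^{-2k}<\infty$.
\begin{itemize}
\item[i)] $\|\widetilde P_n-\Pi_PP\|=O_P(r_n^{-1/2}|\mu_d|^{-n})$, and this bound decays exponentially.
\item[ii)] For $P,Q\in\cP_K$, the laws $\P_P$ and $\P_Q$ of the infinite sequence of samples are mutually singular if and only if $\Pi_PP\ne\Pi_QQ$.
\end{itemize}
\end{thm}

Hence every consistently estimable parameter is a function of the visible part, and every continuous function of the visible part is consistently estimable. For $d=1$ the visible part is equivalent to $p_S$, so infinitely many generations identify no more than one does. One further mixture of the offspring distributions appears for each $j$ at which $\beta$ passes $|\mu_j|^{-2}$.

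\subsection{Estimation with childless individuals}

We now allow $p_i(0)>0$. Childless individuals leave no report in the next generation, so \eqref{eq:reg} holds only up to an unknown factor that changes with $k$. Let $P^+$ be the matrix of zero-truncated distributions $p_i(u)/(1-p_i(0))$, $u\in\cS$.

Among nonnegative $l\times\cS$ matrices $Q$ whose entries sum to one, choose $\widehat Q_n$ within $1/r_n$ of minimizing
\begin{equation}\label{eq:dlt}
\max_{n-2l\le k<n}\big\|U_kQ-(U_kQ\one)V_{k+1}\big\| .
\end{equation}
This is a version of the direct linear method for fitting a projective map \cite{HZ}. Normalize the rows of $\widehat Q_n$ to obtain $\widehat P_n^+$, and define
\[
J_n=\sum_{k=1}^nr_k\,|\lambda_2\lambda_l/\rho^2|^{2k}.
\]

\begin{thm}\label{thm:zero}
\begin{itemize}
\item[i)] Suppose that $\beta|\mu_2\mu_l|^2>1$ and that $\mu_2\mu_i\ne\mu_j$ for all $i,j\ge2$. Then
\[
\|\widehat P_n^+-P^+\|+\big\|\widehat Q_n-P/(\one^\top P\one)\big\|=O_P(J_n^{-1/2}).
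\]
The bound is uniform on every compact subset of $\cP_K^0$ on which the eigenvalues are constant.
\item[ii)] Every $P\in\cP_K^0$ belongs to a line segment $\cK\subset\cP_K^0$, on which the eigenvalues and $p_S$ are constant, such that for some $c>0$, every $n$ and every estimator $P'_n$ based on the first $n$ samples,
\[
\sup_{Q\in\cK}\P_Q\big(\|P'_n-Q^+\|\ge cJ_n^{-1/2}\big)\ge c .
\]
If $J_\infty<\infty$, no estimator of $P^+$ is consistent at every point of $\cK$.
\item[iii)] If $P\in\cP_K^0$ and $\beta<\rho$, then $\P_P$ and $\P_{sP}$ are not mutually singular for any $s$ close enough to $1$. In particular, neither $\rho$ nor any $p_i(0)$ is consistently estimable.
\end{itemize}
\end{thm}

The product $\lambda_2\lambda_l$ appears because adding multiples of $bP$ to the rows of $P$ can leave the law of the reports unchanged to first order. Such a change is detected only through a term quadratic in the deviation of the type proportions from $b$.

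\section{Example: homophily in respondent-driven sampling}\label{sec:ex}

In respondent-driven sampling \cite{He}, each participant recruits further participants. We take the recruitment numbers used in \cite{CH}: one, two or three recruits with probabilities $0.18$, $0.18$ and $0.64$, so that $\rho=2.46$. The two types are the two HIV statuses. Suppose that, given the status of the recruiter, the statuses of the recruits are drawn independently from a positive $2\times2$ transition matrix. Its second eigenvalue $\mu\ne0$ measures homophily, and $\mu_2=\mu$. The analyst does not know that the model has this form, and sees only which statuses were recruited together in each wave.

Take $r_k=\lceil\rho^{ak}\rceil$. For $a<1$, Theorem \ref{thm:main} shows that both recruitment distributions can be estimated when $|\mu|>\rho^{-a/2}$, and not when $|\mu|<\rho^{-a/2}$. If some participants recruit nobody, with the mean still $2.46$, Theorem \ref{thm:zero} moves the threshold to $\rho^{-a/4}$. Table \ref{tab} lists these values.

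\begin{table}[h]
\centering
\caption{Critical value of $|\mu|$ for $\rho=2.46$. The isolated values of $\mu$ excluded by Assumptions \ref{a2} and \ref{a3} are ignored.}\label{tab}
\medskip
\begin{tabular}{|l|cccc|}
\hline
Sampling exponent $a$ & $1/4$ & $1/2$ & $3/4$ & $1$\\ \hline
Everyone recruits (estimation of $P$) & 0.89 & 0.80 & 0.71 & 0\\
Some recruit nobody (estimation of $P^+$) & 0.95 & 0.89 & 0.84 & 0.80\\ \hline
\end{tabular}
\end{table}

As $a\uparrow1$, the first row tends to $\rho^{-1/2}\approx0.64$, and at $a=1$ it drops to zero. For $r_k\sim k^{-s}\rho^k$ the drop occurs at $s=1/2$. The value $\rho^{-1/2}$ is also Rohe's threshold \cite{Ro}, above which the design effect of the sample mean grows without bound. Thus the strong homophily that harms the estimation of prevalence makes the recruitment distributions much easier to learn.

Below the threshold, homophily itself cannot be estimated. When everyone recruits, the model $sP+(1-s)\one bP$, for $0<s<1$, has the same $p_S$ as $P$ and homophily $s\mu$. In it, recruits of the same person resemble one another partly for reasons unrelated to the recruiter's status. By Theorem \ref{thm:class}, no test distinguishes the two models consistently. The sample sizes $r_k=k^2$ used in \cite{CH} are dominated by a geometric design with $\beta$ arbitrarily close to $1$, so for them this conclusion holds however strong the homophily.

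\section{Conclusions}\label{sec:disc}

Parent types are not needed to estimate type-specific offspring distributions. Unlinked samples suffice exactly when the series \eqref{eq:info} diverges, and when it converges they identify the visible part of the model and nothing else. Childlessness raises the threshold, and its probability cannot be estimated from an exponentially small fraction of the population.

Some cases are not covered. We have excluded zero and repeated eigenvalues, eigenvalues lying exactly on a threshold and, in Theorem \ref{thm:zero} i), the relations $\mu_2\mu_i=\mu_j$ and $\beta|\mu_2\mu_l|^2=1$. The lower bounds apply to any class of models that contains $\cP_K$ or $\cP_K^0$, but they do not rule out faster estimation in a parametric family or near a model with unbounded broods. Finally, Section \ref{sec:ex} treats recruitment as an exact branching process and ignores the depletion of a finite network.

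\begin{thebibliography}{99}
\bibitem{CH} Contador G, Hanlon BM. Sampling distributions and estimation for multi-type branching processes. arXiv:2305.07101.
\bibitem{MM} Maki E, McDunnough P. Sampling a branching tree. Stochastic Process Appl. 1989;31:283--305.
\bibitem{BHT} Bruno M, Hermange G, Trevezas S. Retained genealogies and sampling thresholds in Markov branching processes. arXiv:2612.42264.
\bibitem{Lo} Lockhart R. On the non-existence of consistent estimates in Galton--Watson processes. J Appl Probab. 1982;19:842--846.
\bibitem{BHK} Braunsteins P, Hautphenne S, Kerlidis J. Existence and non-existence of consistent estimators in supercritical controlled branching processes. arXiv:2504.03389.
\bibitem{MT} Meester R, Trapman P. Estimation in branching processes with restricted observations. Adv Appl Probab. 2006;38:1098--1115.
\bibitem{KP} Kvitkovi\v{c}ov\'a A, Panaretos VM. Asymptotic inference for partially observed branching processes. Adv Appl Probab. 2011;43:1166--1190.
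\bibitem{AK} Asmussen S, Keiding N. Martingale central limit theorems and asymptotic estimation theory for multitype branching processes. Adv Appl Probab. 1978;10:109--129.
\bibitem{MaT} Maaouia F, Touati A. Identification of multitype branching processes. Ann Statist. 2005;33:2655--2694.
\bibitem{BS} Bernstein G, Sheldon D. Consistently estimating Markov chains with noisy aggregate data. arXiv:1604.04182.
\bibitem{KS1} Kesten H, Stigum BP. A limit theorem for multidimensional Galton--Watson processes. Ann Math Statist. 1966;37:1211--1223.
\bibitem{KS2} Kesten H, Stigum BP. Additional limit theorems for indecomposable multidimensional Galton--Watson processes. Ann Math Statist. 1966;37:1463--1481.
\bibitem{Go} Goodman LA. Ecological regressions and behavior of individuals. Amer Sociol Rev. 1953;18:663--664.
\bibitem{Re} Reiers{\o}l O. Confluence analysis by means of lag moments and other methods of confluence analysis. Econometrica. 1941;9:1--24.
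\bibitem{HZ} Hartley R, Zisserman A. Multiple view geometry in computer vision. 2nd ed. Cambridge University Press; 2004.
\bibitem{He} Heckathorn DD. Respondent-driven sampling: a new approach to the study of hidden populations. Social Problems. 1997;44:174--199.
\bibitem{Ro} Rohe K. A critical threshold for design effects in network sampling. Ann Statist. 2019;47:556--582.
\bibitem{LW} Lai TL, Wei CZ. Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. J Multivariate Anal. 1983;13:1--23.
\end{thebibliography}

\appendix
\section{Proofs of the lemmas and theorems}\label{sec:proof}

The constants $C<\infty$ and $\theta\in(0,1)$ may increase from line to line. They never depend on $k$, $m$ or $n$, and they are uniform over $\cK$ when such a set is fixed. A constant that may depend on $m$ is written $C_m$. The symbols $\P$ and $\E$ without subscript are not conditioned on survival. The $\sigma$-field $\cF_k$ is generated by the population and the samples up to generation $k$. We first record two standard facts on the total variation distance $d_{TV}$.

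\begin{lem}\label{lem:KL}
Two Gaussian laws on a Euclidean space, with means $a,a'$ and covariances $\Gamma,\Gamma'\succeq c\,\Id$, satisfy $d_{TV}^2\le C(\|a-a'\|^2+\|\Gamma-\Gamma'\|^2)$. The constant depends only on $c$, and not on the dimension.
\end{lem}

\begin{proof}
The two Kullback--Leibler divergences add up to
\[
\tfrac12\tr\big[\Gamma^{-1}(\Gamma'-\Gamma)\Gamma'^{-1}(\Gamma'-\Gamma)\big]+\tfrac12(a-a')(\Gamma^{-1}+\Gamma'^{-1})(a-a')^\top .
\]
Apply Pinsker's inequality.
\end{proof}

A \emph{jitter} on a finite set of cells is a random vector with sum zero whose coordinates, except the last, are independent and uniform on $[-\frac12,\frac12]$.

\begin{lem}\label{lem:LLT}
Fix $\epsilon>0$ and a finite set of cells. Let the vector $Y$ of cell counts be either
\begin{itemize}
\item[a)] a sum of $l$ independent multinomial vectors, each with between $\epsilon r$ and $r$ trials and cell probabilities at least $\epsilon$; or
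\item[b)] obtained by drawing $r$ items without replacement from at least $2r$ items, with cell proportions at least $\epsilon$.
\end{itemize}
If $\omega$ is an independent jitter, then $d_{TV}\big(Y+\omega,\mathcal N(\E Y,\Cov Y)\big)\le Cr^{-1/4}$.
\end{lem}

\begin{proof}
A multinomial vector consists of independent Poisson variables conditioned on their sum being equal to its mean. The same holds in b) with binomial variables of a common success probability at most $1/2$. All these variables, and their sums, have variance of order $r$. By Stirling's formula, their point probabilities within $O(\sqrt r\log r)$ of the mean equal the corresponding normal density times $1+O(r^{-1/2}\log^3r)$. Divide the product of the point probabilities by the probability of the conditioning event. The jittered vector then has the stated Gaussian density, up to a factor of the same form, on a ball of radius $\sqrt r\log r$. This ball has Gaussian mass $1-O(1/r)$, which proves b) and the case of one multinomial vector.

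For a), give each summand its own jitter and add the approximations. A bounded shift with sum zero changes the law of the first jittered summand by $O(r^{-1/4})$, by the case just proved and Lemma \ref{lem:KL}. The other $l-1$ jitters can therefore be removed at that cost.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pop}}\label{sec:pfpop}

\begin{proof}
The vectors $Z_i-Z_{i-1}M$ are martingale differences with second moments at most $C\rho^i$, and
\[
Z_kh_j=\lambda_j^kZ_0h_j+\sum_{i=1}^k\lambda_j^{k-i}(Z_i-Z_{i-1}M)h_j .
\]
For $j>d_+$ this has second moment at most $C\sum_{i\le k}|\lambda_j|^{2(k-i)}\rho^i\le C\rho^k$. For $j\le d_+$ the martingale $\lambda_j^{-k}Z_kh_j$ is bounded in $L^2$, and
\[
\E|Z_kh_j-W_j\lambda_j^k|^2\le C\sum_{i>k}|\lambda_j|^{2(k-i)}\rho^i\le C\rho^k .
\]
This gives the expansion. Theorem \ref{thm:KS} gives $W_1=W$, which is positive on survival.

Let $2\le j\le d_+$. By Assumption \ref{a2}, $h_j^*\Sigma_ih_j>0$ for some $i$, so the limit $W_j^{(i)}$ for an ancestor of type $i$ is not constant. Given $\cF_k$, the variable $\lambda_j^kW_j$ is a sum of independent terms that include $Z_{k,i}$ copies of $W_j^{(i)}$. On survival $Z_{k,i}\to\infty$, so the largest atom of this sum tends to zero by the central limit theorem. Thus $\P(W_j=0\mid\cF_k)\to0$ on survival, and L\'evy's zero--one law completes the proof.
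\end{proof}

\noindent\emph{Uniformity.} Let $\cK$ be a compact subset of $\cP_K$ or $\cP_K^0$ with constant eigenvalues. Covering it by finitely many pieces, we may take the eigenvectors continuous in $P$. The above $L^2$ convergence is uniform, so the law of $W_j$ is weakly continuous in $P$. The extinction probability is an increasing limit of polynomials in $P$. Hence $\P(|W_j|\le\epsilon)-\P(\text{extinction})$ is upper semicontinuous in $P$. It decreases to zero as $\epsilon\downarrow0$, and does so uniformly by Dini's theorem. The survival probability is at least $(\E W)^2/\E W^2$. So $1/|W_j|=O_P(1)$ uniformly on $\cK$. Apart from this fact, the proofs of our upper bounds use only moment estimates, which are uniform for bounded broods. This gives the uniformity claimed in Theorems \ref{thm:main} i) and \ref{thm:zero} i).

\subsection{Proof of Lemma \ref{lem:reg}}

\begin{proof}
Given the population, a sampled member of generation $k$ reports $u$ with probability $|u|N_k(u)/|Z_k|$. The conditional means of $U_k$, $T_kV_k$ and $T_k$ are therefore
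\begin{equation}\label{eq:means}
Z_k/|Z_k|,\qquad N_k/|Z_k|,\qquad N_k\one/|Z_k| .
\end{equation}
Each is an average, without replacement, of vectors of norm at most one. Its conditional mean square error is thus at most $1/R_k$, which is $O_P(1/r_k)$ by Theorem \ref{thm:KS}.

We have $\rho^{-k/2}=O(r_k^{-1/2})$, and $|\mu_j|^k=O(r_k^{-1/2})$ for $j>d$. So Lemma \ref{lem:pop} gives $\rho^{-k}Z_k=\zeta_k+O_P(r_k^{-1/2})$. Both $N_{k+1}-Z_kP$ and its coordinate sum are sums of $|Z_k|$ conditionally independent, centered and bounded terms, so they are $O_P(\rho^{k/2})$. Since $\zeta_k\to Wb$ with $W>0$, the lemma follows by taking ratios. When no individual is childless, $P\one=\one$, which gives \eqref{eq:reg}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}

\begin{proof}
As no eigenvalue has modulus $\sqrt\rho$,
\begin{equation}\label{eq:green}
\|G(i)\|\le C\rho^{i/2}\theta^{|i|},\qquad\|F(i)\|\le C\theta^{|i|}.
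\end{equation}
We have $1<\rho<K$ on $\cK$ and $r_k/n_k=f_k(\rho/K)^{k_0}$. Taking $k_0$ large makes this ratio as small as we wish, uniformly in $k$ and $P$. In particular we may assume $\varphi_k\le1/4$.

\medskip\noindent\textbf{Step 1: the first $m$ generations.}
Let $o_m$ be the outcome in which, for $k\le k_0$, all $\min(r_k,K^k)$ reports equal $Ke_1$, and for $k_0<k\le m$ there are $r_k$ reports, all equal to $e_1$. Let $z$ be a lattice point nearest to $\Theta(\xi)$ for some $\xi$ in the cube, so that $z=n_m(b+o(1))$.

The outcome $o_m$ is compatible with $Z_m=z$. Up to generation $k_0$, let every brood be $Ke_1$. Let generation $k$ consist of $\lfloor n_k\rfloor$ individuals of type 1 for $k_0<k<m$, and let $Z_m=z$. For $k_0<k\le m$, give the brood $e_1$ to $r_k$ parents, sample these children, and divide the other children among the other parents. This can be done with broods of sizes $1$ to $K$, because $r_k/n_{k-1}$ is small and the ratio of consecutive generation sizes is close to $\rho\in(1,K)$.

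There are finitely many histories of $m$ generations, and the $p_i(u)$ are bounded below on $\cK$. So the event that $o_m$ is observed and $Z_m=z$ has probability at least some $c_m>0$, uniformly in $z$ and $P$.

By the Markov property, it suffices to prove the following claim. Start the process at time $m$ from the lattice point nearest to $\Theta(\xi^0)$, with $\xi^0$ uniform on the cube. Then it can be coupled with \eqref{eq:gauss} so that, with probability $1-o(1)$ as $m\to\infty$, it survives and $O_k$ is the rounding of $\widetilde O_k$ for all $k>m$.

\medskip\noindent\textbf{Step 2: a deterministic recursion.}
Fix vectors $g_k$ with $\|g_k\|\le k$ for $k>m$, and define
\begin{equation}\label{eq:z}
z_m=\Theta(\xi^0),\qquad z_k=z_{k-1}M+s_{k-1}g_kB,\qquad s_k=\sqrt{z_kh_1}.
\end{equation}
Then $s_k^2=\rho s_{k-1}^2+s_{k-1}g_kBh_1$. Since $\sum_{k>m}k\rho^{-k/2}=O(\alpha/m)$, induction shows that for large $m$ the recursion is well defined and $s_k^2=n_k(1+O(\alpha))$. For $j\ge2$,
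\[
|z_kh_j|\le C\alpha n_m|\lambda_2|^{k-m}+C\sum_{m<i\le k}i\rho^{i/2}|\lambda_2|^{k-i}\le C\rho^k\theta^k .
\]
Using only the bounds on $g_{m+1},\dots,g_k$, we have obtained
\begin{equation}\label{eq:stable}
s_k^2=n_k(1+O(\alpha)),\qquad z_k/s_k^2=b+O(\theta^k).
\end{equation}
Define $\xi^*$ by $\Theta(\xi^*)=z_m-\sum_{j>m}s_{j-1}g_jBG(m-j)$. Solving \eqref{eq:z} gives
\begin{equation}\label{eq:solve}
z_k=\Theta(\xi^*)M^{k-m}+\sum_{j>m}s_{j-1}g_jBG(k-j).
\end{equation}

Consider the map $\xi^0\mapsto\xi^*$. By \eqref{eq:green} it moves each point by $O(m\rho^{m/2}/(\alpha n_m))=O(1/m)$. The $s_k$ depend on $\xi^0$ only through $\xi_1^0$. So $\xi_1^*$ is a function of $\xi_1^0$, and for fixed $\xi_1^0$ the other coordinates are translated. Since $1+\alpha\xi_1^*=\lim_ks_k^2/n_k$,
\[
\frac{\partial\xi_1^*}{\partial\xi_1^0}=\prod_{k>m}\Big(1+\frac{g_kBh_1}{2\rho s_{k-1}}\Big)=1+o(1),
\]
where the product converges uniformly. The map is therefore injective, has Jacobian $1+o(1)$, and sends all but a fraction $o(1)$ of the cube into the cube. If $\xi^0$ is uniform, the law of $\xi^*$ is within $o(1)$ of the uniform law in total variation, uniformly in $(g_k)$ and $P$.

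\medskip\noindent\textbf{Step 3: coupling the population.}
In the case $\cP_K$, let $\mathcal L=\{x\in\mathbb R^{\cS_K}:x\one=0\}$ and let $\omega_k$ be independent jitters on $\cS_K$. In the case $\cP_K^0$, let $\mathcal L=\mathbb R^{\cS_K}$ and use jitters on $\cS_K\cup\{0\}$, with the last cell $0$ omitted. In both cases $\Xi$ is nondegenerate on $\mathcal L$.

The vector $\pi=2\delta_{e_1}-\delta_{2e_1}$ satisfies $\pi\one=1$ and $\pi B=0$. Put $Z'_m=\Theta(\xi^0)$ and
\[
N'_k=N_k+\omega_k+\big((Z'_{k-1}-Z_{k-1})\one\big)\pi,\qquad Z'_k=N'_kB,\qquad
\hat g_k=\frac{N'_k-Z'_{k-1}P}{\sqrt{Z'_{k-1}h_1}} .
\]
Then $Z'_k-Z_k=\omega_kB$ and $N'_k-N_k$ are bounded, and the multiple of $\pi$ ensures that $\hat g_k\in\mathcal L$. The sequence $Z'_k$ solves \eqref{eq:z} with $\hat g_k$ in place of $g_k$.

Condition on the past, and suppose that $\|\hat g_j\|\le j$ for $m<j<k$. The numerator of $\hat g_k$ is $N_k+\omega_k-Z_{k-1}P$ plus a bounded vector of $\mathcal L$ determined by the past. By \eqref{eq:stable}, $N_k$ is a sum of $l$ multinomial vectors, each with a number of trials of order $\rho^k$, and its covariance is $s_{k-1}^2(\Xi+O(\theta^k))$. By Lemmas \ref{lem:KL} and \ref{lem:LLT}, the conditional law of $\hat g_k$ is within $C\theta^k$ of $\mathcal N(0,\Xi)$.

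Apply a maximal coupling one generation at a time, and use fresh Gaussian vectors after the first failure. This gives independent $g_k\sim\mathcal N(0,\Xi)$, independent of $\xi^0$, such that $\hat g_k=g_k$ and $\|g_k\|\le k$ for all $k>m$, except with probability $O(\theta^m)$. Next apply Step 2 conditionally on $(g_k)$. It gives a uniform $\xi$, \emph{independent} of $(g_k)$, with $\xi=\xi^*$ except with probability $o(1)$. Let $\mathcal E$ be the event on which all these couplings succeed. The process survives on $\mathcal E$.

\medskip\noindent\textbf{Step 4: coupling the samples.}
Work on $\mathcal E$. Multiplying \eqref{eq:solve} by $h_1$ gives $s_k^2=L_k+O(k\rho^{k/2})$, so $s_k=\sqrt{L_k}+O(k)$. Insert \eqref{eq:solve} in $N'_k=z_{k-1}P+s_{k-1}g_k$ and replace each $s_j$ by $\sqrt{L_j}$. By \eqref{eq:green}, the error is at most
\[
Ck^2+C\sum_{j>m}j^2\rho^{(k-j)/2}\theta^{|k-j|}\le C\rho^{k/2}\theta^k .
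\]
Thus
\[
\frac{N_k}{L_k}=\frac{\Theta(\xi)M^{k-m-1}P}{L_k}+\frac{\eta_k^0+O(\theta^k)}{\sqrt{L_k}},
\]
where $\eta_k^0D=\eta_k$ and $\|\eta_k^0\|\le Ck$. The first term on the right is $bP/\rho+O(\theta^k)$. Since $\Psi$ is smooth near $bP/\rho$ and invariant under scaling,
\[
\Psi(N_k)=q_k+L_k^{-1/2}\big(\eta_k+O(\theta^k)\big)=p_S+O(\theta^k),\qquad |Z_k|=L_k(1+O(\theta^k)).
\]
Given the population and the auxiliary variables, the $O_k$ are independent multivariate hypergeometric vectors. Their means and covariances are
\[
r_kq_k+\sqrt{r_k}\big(\sqrt{\varphi_k}\,\eta_k+O(\theta^k)\big)\qquad\text{and}\qquad r_k\big((1-\varphi_k)\Omega+O(\theta^k)\big).
\]
By Lemmas \ref{lem:KL} and \ref{lem:LLT}, the jittered $O_k$ is within $C\theta^k$ of the law of $\widetilde O_k$ given $\xi$ and $(g_j)$. These errors sum to $O(\theta^m)$, and rounding removes the jitter. This proves the claim in Step 1.
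\end{proof}

All lower bounds follow from the next lemma. For $k,k'>m$ put
\[
\Gamma_{kk'}=\sqrt{\varphi_k\varphi_{k'}}\,\big(\Cov(\eta_k,\eta_{k'})-1\{k=k'\}\Omega\big).
\]
For $P,Q\in\cK$, take their vectors $\xi$ to be initial segments of the same point of $[-1,1]^l$, and set
\[
\cD_1=\sup_\xi\sum_{m<k\le n}r_k\|q_k^P-q_k^Q\|^2,\qquad
\cD_2=\sup_\xi\sum_{m<k,k'\le n}\|\Gamma^P_{kk'}-\Gamma^Q_{kk'}\|^2 .
\]
By \eqref{eq:green}, $\|\Gamma_{kk'}\|\le C\sqrt{f_kf_{k'}}\,\theta^{|k-k'|}$. Using $2f_kf_{k'}\le f_k^2+f_{k'}^2$, we always have
\begin{equation}\label{eq:D2}
\cD_2\le C\sum_{k>m}r_k^2\rho_0^{-2k}.
\end{equation}

\begin{lem}\label{lem:two}
There is $\delta_0>0$ such that the following holds for all large $m$ and all $n$. If $P,Q\in\cK$ have the same $p_S$ and $\cD_1+\cD_2\le\delta_0$, then
\[
\P_P(A)+\P_Q(A^c)\ge c_m/4
\]
for every event $A$ determined by the first $n$ samples. If the hypothesis holds for all $n$, then $\P_P$ and $\P_Q$ are not mutually singular.
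\end{lem}

\begin{proof}
Given $\xi$, the vector $(\widetilde O_k/\sqrt{r_k})_{m<k\le n}$ is Gaussian, on the same affine space under both models. Its mean is $(\sqrt{r_k}q_k)_k$ and its covariance has blocks $1\{k=k'\}\Omega+\Gamma_{kk'}$. Because of the terms $\gamma_k$, this covariance is bounded below on that space, uniformly in $m$ and $n$. For small $\delta_0$, Lemma \ref{lem:KL} bounds the distance between the two conditional laws by $1/2$. Averaging over $\xi$ and rounding do not increase it. Now apply Theorem \ref{thm:gauss} with $\epsilon_m\le1/8$. The last assertion follows because any event can be approximated, under $\P_P+\P_Q$, by events determined by finitely many samples.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of i)]
\textbf{Step 1: the estimator $\widetilde P_n$.} We show that, for any value of $d$,
\begin{equation}\label{eq:short}
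\widetilde P_n=\Pi_PP+O_P(r_n^{-1/2}|\mu_d|^{-n}).
\end{equation}
Let $\mathbf U^0$ have rows $\zeta_k/(\zeta_k\one)$ for $n-l\le k<n$. It is the product of four matrices: a diagonal matrix tending to $W^{-1}\Id$, the Vandermonde matrix $(\mu_j^i)_{0\le i<l,\,j\le d}$, the matrix $\diag(W_j\mu_j^{n-l})$, and the matrix with rows $v_1,\dots,v_d$. So its row space is $\mathcal V$ and its pseudo-inverse has norm $O_P(|\mu_d|^{-n})$.

By Lemma \ref{lem:reg}, $\mathbf U_n-\mathbf U^0=O_P(r_n^{-1/2})$, while $\sqrt{r_n}\,|\mu_d|^n$ grows exponentially. By Weyl's inequality, exactly $d$ singular values are kept with probability tending to one, $\|\mathbf U_n^\dagger\|=O_P(|\mu_d|^{-n})$, and the other singular values are $O_P(r_n^{-1/2})$. The orthogonal projection $\widehat\Pi=\mathbf U_n^\dagger\mathbf U_n$ thus satisfies $\mathbf U^0(\Id-\widehat\Pi)=O_P(r_n^{-1/2})$. Multiplying by the pseudo-inverse of $\mathbf U^0$, and using that the two projections have equal rank, we get
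\[
\|\Pi_P-\widehat\Pi\|=\sqrt2\,\|\Pi_P(\Id-\widehat\Pi)\|=O_P(r_n^{-1/2}|\mu_d|^{-n}).
\]
Since $\widetilde P_n=\widehat\Pi P+\mathbf U_n^\dagger(\mathbf V_n-\mathbf U_nP)$, equation \eqref{eq:reg} gives \eqref{eq:short}.

If $d=l$, then $\Pi_P=\Id$ and $I_n\asymp r_n|\mu_l|^{2n}$, and we are done. Assume from now on that $d<l$. Then $\widehat P_n=\overline P_n$ with probability tending to one, and $I_n=\sum_{k\le n}f_k^2+O(1)$. The divergence of $I_n$ forces $\beta=\rho$. Hence $d=d_+$, $f_{k+1}/f_k\to1$ and $w_k=f_k^2\rho^k=f_kr_k$.

\medskip\noindent\textbf{Step 2: the error terms.}
Put $x_k=Z_k/|Z_k|$, $\nu_k=N_k/|Z_{k-1}|$ and
\[
\epsilon_k^{(1)}=U_k-x_k,\qquad\epsilon_k^{(2)}=T_k(V_k-\nu_k),\qquad\epsilon_k^{(3)}=\nu_k-x_{k-1}P .
\]
By \eqref{eq:rec}, \eqref{eq:means} and $N_k\one=|Z_{k-1}|$, these are martingale differences for $(\cF_k)$. Also
\begin{equation}\label{eq:resid}
V_{k+1}-U_kP=\rho\,\epsilon_{k+1}^{(2)}+\epsilon_{k+1}^{(3)}-\epsilon_k^{(1)}P+(T_{k+1}^{-1}-\rho)\,\epsilon_{k+1}^{(2)} .
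\end{equation}
Let $\mathcal E_k=\{\kappa\le\rho^{-i}|Z_i|\le1/\kappa\text{ for all }i\le k\}$. Since $\P(\mathcal E_\infty)\to1$ as $\kappa\downarrow0$, it suffices to work on $\mathcal E_\infty$ for fixed $\kappa$. When computing moments we may therefore multiply a martingale increment at time $k$ by the indicator of $\mathcal E_{k-1}$.

Generation sizes do not decrease, so on $\mathcal E_{k-1}$ each $\epsilon_k^{(i)}$ has conditional second moment at most $C/r_k$. Together with Lemma \ref{lem:pop}, this gives
\begin{equation}\label{eq:mom}
\E\big(|U_kh_j|^2;\mathcal E_k\big)\le\begin{cases}C|\mu_j|^{2k},&j\le d,\\ C/r_k,&j>d,\end{cases}
\qquad\E\big(|x_kh_j|^2;\mathcal E_k\big)\le C\rho^{-k}\quad(j>d).
\end{equation}
The relative errors in Lemma \ref{lem:pop} and the sampling errors around \eqref{eq:means} are exponentially small in mean square. Summing over $k$, we obtain
\begin{equation}\label{eq:path}
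\sup_k\theta^{-k}\Big(\Big|\frac{\rho^k}{|Z_k|}-\frac1W\Big|+|T_k^{-1}-\rho|+\max_{j\le d}\Big|\frac{U_kh_j}{\mu_j^k}-\frac{W_j}W\Big|\Big)=O_P(1).
\end{equation}

As in autoregressions with both explosive and stable roots \cite{LW}, we normalize the two groups of directions separately. Let $\Delta_j=\sqrt{w_n}\,\mu_j^n$ for $j\le d$ and $\Delta_j=\sqrt{I_n}$ for $j>d$. Let $H$ have columns $h_j/\Delta_j$. The first $d$ normalizations grow exponentially and $I_n\le Cn$, so $\|H\|=O(I_n^{-1/2})$. With sums over $2\le k<n$,
\[
\overline P_n-P=H\mathcal A^{-1}\mathcal B,\quad
\mathcal A=\sum_kw_k(U_{k-1}H)^*U_kH,\quad
\mathcal B=\sum_kw_k(U_{k-1}H)^*(V_{k+1}-U_kP).
\]
It remains to show that $\mathcal B=O_P(1)$ and that $\mathcal A$ converges in probability to an invertible matrix.

\medskip\noindent\textbf{Step 3: the matrix $\mathcal B$.}
For $j\le d$ the sequence $\sqrt{w_k}\,|\mu_j|^k$ grows geometrically, and $w_k/r_k$ is bounded. Hence
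\begin{equation}\label{eq:geom}
\sum_{k<n}w_k|\mu_j|^kr_k^{-1/2}\le C|\Delta_j| .
\end{equation}
By \eqref{eq:resid}--\eqref{eq:geom} and the Cauchy--Schwarz inequality, row $j$ of $\mathcal B$ is $O_P(1)$.

Let $j>d$. The instrument $U_{k-1}$ is $\cF_{k-1}$-measurable, so each of the first three terms in \eqref{eq:resid} contributes a martingale. Before division by $\Delta_j$, its second moment is at most $C\sum w_k^2r_k^{-2}\le CI_n$. The fourth term contributes $O_P(\sum w_kr_k^{-1}\theta^k)=O_P(1)$. Thus $\mathcal B=O_P(1)$.

\medskip\noindent\textbf{Step 4: the matrix $\mathcal A$.}
For $i,j\le d$, \eqref{eq:path} and dominated convergence give
\[
\mathcal A_{ij}\to\frac{\overline{W_i}\,W_j}{\overline{\mu_i}\,W^2}\sum_{s\ge1}(\rho\,\overline{\mu_i}\mu_j)^{-s}.
\]
The sums form the Gram matrix of the linearly independent sequences $((\sqrt\rho\,\mu_j)^{-s})_{s\ge1}$. This block therefore has an invertible limit. If exactly one of $i,j$ exceeds $d$, then $\mathcal A_{ij}=O_P(I_n^{-1/2})$ by \eqref{eq:mom} and \eqref{eq:geom}.

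For $i,j>d$, write
\[
\overline{U_{k-1}h_i}\;U_kh_j=\overline{U_{k-1}h_i}\;\epsilon_k^{(1)}h_j+\overline{\epsilon_{k-1}^{(1)}h_i}\;x_kh_j+\overline{x_{k-1}h_i}\;x_kh_j .
\]
The first terms are martingale differences. The second terms are independent and centered given the whole population. By \eqref{eq:mom}, both have $w_k$-weighted sums of order $O_P(\sqrt{I_n})$. Put $y_k=\rho^{-k/2}(Z_kh_j)_{j>d}$, which is bounded in $L^2$. By \eqref{eq:path}, the block $i,j>d$ of $\mathcal A$ equals
\begin{equation}\label{eq:block}
\frac{\sqrt\rho}{W^2I_n}\sum_kf_k^2\,y_{k-1}^*y_k+o_P(1).
\end{equation}

Now $y_k=y_{k-1}\Lambda+\psi_k$, where $\Lambda=\diag(\lambda_j/\sqrt\rho)_{j>d}$ has entries of modulus below one. The $\psi_k$ are martingale differences with
\[
\E(\psi_k^*\psi_k\mid\cF_{k-1})\to\rho^{-1}W\Sigma',\qquad\Sigma'=(h_i^*\Sigma h_j)_{i,j>d}.
\]
On $\mathcal E_{k-1}$, the vector $\psi_k$ is a combination with bounded coefficients of $l$ normalized sums of i.i.d.\ centered square-integrable vectors. The squared norms of such sums are uniformly integrable. The weights $f_k^2/I_n$ tend to zero uniformly and their sum tends to one, so truncation and the martingale $L^2$ bound give
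\[
I_n^{-1}\sum_kf_k^2\psi_k^*\psi_k\to\rho^{-1}W\Sigma'\quad\text{in probability}.
\]
Moreover $\sum f_k^2y_{k-1}^*\psi_k=O_P(\sqrt{I_n})$.

Let $S_n=I_n^{-1}\sum f_k^2y_{k-1}^*y_{k-1}$. Since $\sum_{k\le n}|f_{k+1}^2-f_k^2|=o(I_n)$, replacing $y_{k-1}$ by $y_k$ changes $S_n$ by $o_P(1)$. Therefore $S_n=\Lambda^*S_n\Lambda+\rho^{-1}W\Sigma'+o_P(1)$, and so
\[
S_n\to\rho^{-1}WS,\qquad S=\sum_{s\ge0}(\Lambda^*)^s\Sigma'\Lambda^s .
\]
The kernel of $S$ is invariant under $\Lambda$, whose entries are distinct. If it were nontrivial it would contain a coordinate vector, contrary to Assumption \ref{a2} ii). Hence \eqref{eq:block} converges to the invertible matrix $\rho^{-1/2}W^{-1}S\Lambda$.
\end{proof}

\begin{proof}[Proof of ii)]
Let $\chi=\operatorname{Re}h_l$. Then $\chi\ne0$, $b\chi=0$ and $\|M^i\chi\|\le C|\lambda_l|^i$. Let $\tau=\delta_{2e_1}-2\delta_{e_1+e_2}+\delta_{2e_2}$, so that $\tau\one=0$ and $\tau B=0$. Define
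\[
P_t=P+t\chi\tau,\qquad\cK=\{P_t:0\le t\le t_0\},
\]
with $t_0$ small enough that all entries stay positive. These models lie in $\cP_K$ and share $M$ and $bP$. They therefore share $p_S$, $\Omega$, $D$, $G$, $\Theta$ and $\varphi_k$.

Compare $P$ with $Q=P_t$. Since $\Psi$ is Lipschitz near $bP/\rho$,
\[
\|q_k^P-q_k^Q\|\le Ct\,|\Theta(\xi)M^{k-m-1}\chi|/L_k\le Ct|\mu_l|^{k-m}.
\]
The matrix $\Xi$ changes by $O(t)$ and $F(i)$ changes by $O(t\theta^{|i|})$. Consequently
\[
\|\Gamma^P_{kk'}-\Gamma^Q_{kk'}\|\le Ct\sqrt{f_kf_{k'}}\,\theta^{|k-k'|}.
\]
Together these bounds give $\cD_1+\cD_2\le C_mt^2I_n$.

Fix a large $m$ and take $t=c'I_n^{-1/2}$, with $c'$ so small that $t\le t_0$ for all $n$ and $C_mc'^2\le\delta_0$. Apply Lemma \ref{lem:two} to $A=\{\|P'_n-P\|\ge\|P_t-P\|/2\}$. Under one of the two models, the error is at least $t\|\chi\tau\|/2$ with probability at least $c_m/8$. If $I_\infty<\infty$, the single value $t=c'I_\infty^{-1/2}$ works for all $n$, so no estimator is consistent at both $P$ and $P_t$.
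\end{proof}

\subsection{Proof of Theorem \ref{thm:class}}

\begin{proof}
Part i) is \eqref{eq:short}. If $\Pi_PP\ne\Pi_QQ$, a subsequence of $\widetilde P_n$ has different almost sure limits under the two laws, so they are mutually singular.

Suppose that $\Pi_PP=\Pi_QQ$. Since $M$ is invertible, $\Pi_PPB$ has the same column space as $\Pi_P$. The two models thus have the same space $\mathcal V$, and $xP=xQ$ for $x\in\mathcal V$. Their reproduction matrices then agree on $\mathcal V$. So they share $\rho$, $b$, $p_S$ and the visible eigenvalues and left eigenvectors. Take $\cK=\{P,Q\}$, with the same $a_1,\dots,a_d$ for both.

The arguments of $\Psi$ in $q_k^P$ and $q_k^Q$ differ only in the terms with $j>d$. Let $\lambda$ run over the eigenvalues of either model that satisfy $|\lambda|^2>\rho$ and are not visible. Then
\[
\cD_1\le C\alpha^2\sum_\lambda\sum_{k>m}r_k|\lambda/\rho|^{2(k-m)}
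\le Cm^4\sum_\lambda\Big(\frac\rho{|\lambda|^2}\Big)^m\sum_{k\ge1}r_k|\lambda/\rho|^{2k}.
\]
The last series converges because $\lambda$ is not visible. So $\cD_1\to0$ as $m\to\infty$, uniformly in $n$. The same holds for $\cD_2$ by \eqref{eq:D2}. By Lemma \ref{lem:two}, the two laws are not mutually singular.
\end{proof}

\subsection{Proof of Theorem \ref{thm:zero}}

\begin{proof}[Proof of i)]
Here $d=l$ and $J_n\asymp r_n|\mu_2\mu_l|^{2n}$. Write $\varepsilon=r_n^{-1/2}$ and $Q=\widehat Q_n$, and let $k$ range over $n-2l\le k<n$. By Lemma \ref{lem:reg}, the criterion \eqref{eq:dlt} is $O_P(\varepsilon)$ at $P/(\one^\top P\one)$, and hence also at $Q$. Since $\|Q\|\le1$ and $\|Q\one\|\le1$, the same lemma gives
\begin{equation}\label{eq:proj}
\zeta_kQ=\kappa_k\,\zeta_kP+O_P(\varepsilon),\qquad\kappa_k=\frac{\zeta_kQ\one}{\zeta_kP\one}.
\end{equation}
The vectors $v_iP$ are linearly independent, because $v_iPB=\lambda_iv_i$. Choose square-summable columns $\phi_1,\phi_2$ with $v_iP\phi_j=1\{i=j\}$, and put $E_{ij}=v_iQ\phi_j$. Then
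\begin{equation}\label{eq:coord}
\sum_iW_i\mu_i^kE_{ij}=\kappa_kW_j\mu_j^k+O_P(\varepsilon),\qquad j=1,2 .
\end{equation}
Eliminating $\kappa_k$ yields
\[
W_2\sum_iW_i(\mu_2\mu_i)^kE_{i1}-W_1\sum_iW_i\mu_i^kE_{i2}=O_P(\varepsilon).
\]
The left side is a combination of the $k$th powers of the $2l-1$ numbers $\mu_1,\dots,\mu_l$ and $\mu_2\mu_2,\dots,\mu_2\mu_l$. These are nonzero, and distinct by hypothesis. Inverting a fixed Vandermonde matrix gives $E_{i1}=O_P(\varepsilon|\mu_2\mu_i|^{-n})$ for $i\ge2$. Then \eqref{eq:coord} with $j=1$ gives $\kappa_k=E_{11}+O_P(\varepsilon|\mu_2|^{-n})$.

By \eqref{eq:proj}, both $\zeta_k(Q-E_{11}P)$ and $\zeta_k(Q-E_{11}P)\one$ are now $O_P(\varepsilon|\mu_2|^{-n})$. As in the proof of \eqref{eq:short}, the matrix formed by $l$ consecutive vectors $\zeta_k$ has an inverse of norm $O_P(|\mu_l|^{-n})$. Hence $Q-E_{11}P$ and its row sums are $O_P(J_n^{-1/2})$. Adding the row sums shows that $E_{11}\,\one^\top P\one=1+O_P(J_n^{-1/2})$. Every row sum of $P$ is positive because $M$ is invertible, so both bounds follow.
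\end{proof}

\begin{proof}[Proof of ii)]
With $\chi=\operatorname{Re}h_l$, let $P_t=P+t\chi\,bP$ and $\cK=\{P_t:0\le t\le t_0\}$ for a small $t_0$. The vector $bP$ is not proportional to any row of $P$, because the rows are linearly independent and $b$ is positive. So $\|P_t^+-P^+\|\ge ct$ for some $c>0$.

We have $bP_t=bP$ and $M_t=M+t\rho\chi b$. Thus $M_t$ has the same eigenvalues as $M$, the same $b$, and the same $h_j$ for $j\ge2$. Direct substitution shows that for $j\ge2$ its left eigenvectors $v_j^t$ satisfy
\[
v_j^t=v_j+t\,\frac{\rho\,v_j\chi}{\lambda_j-\rho}\,b,\qquad
v_j^tP_t=v_jP+t\,\frac{\lambda_j\,v_j\chi}{\lambda_j-\rho}\,bP .
\]
Moreover $v_j\chi=0$ unless $\lambda_j\in\{\lambda_l,\overline{\lambda_l}\}$. Build the bases $a_j$ from the $v_j^t$. Then
\[
\Theta_t(\xi)M_t^{k-m-1}P_t/L_k=(1+ta)\,bP/\rho+x,
\]
where the scalar $a$ and the vector $x$ do not depend on $t$, and $|a|\le C\alpha|\mu_l|^{k-m}$ and $\|x\|\le C\alpha|\mu_2|^{k-m}$. By the scale invariance of $\Psi$,
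\[
\|q_k^{P_t}-q_k^P\|=\Big\|\Psi\Big(\frac{bP}\rho+\frac x{1+ta}\Big)-\Psi\Big(\frac{bP}\rho+x\Big)\Big\|\le Ct|\mu_2\mu_l|^{k-m}.
\]
Hence $\cD_1\le C_mt^2J_n$.

We claim that $\cD_2=0$. The quantities $D$, $\Omega$ and $\varphi_k$ do not depend on $t$. Scale invariance gives $bPD=0$. So $v_j^tP_tD=v_jPD$ for $j\ge2$, and the term $j=1$ drops out of $G(i-1)P_tD$. It follows that $F(i)$ does not depend on $t$. Also $bPF(i)=0$, because $bPB=\rho b$ and $bh_j=0$ for $j\ge2$. Finally
\[
\Xi_t=\diag(bP)-\sum_ib_i(p_i+t\chi_i\,bP)^\top(p_i+t\chi_i\,bP),
\]
so $F(i)^\top\Xi_tF(i')$ does not depend on $t$. This proves the claim. We conclude from Lemma \ref{lem:two} exactly as for Theorem \ref{thm:main} ii), with $J_n$ in place of $I_n$.
\end{proof}

\begin{proof}[Proof of iii)]
For $s$ close to $1$, the model $sP$ lies in $\cP_K^0$ and has growth rate $s\rho>\beta$. It has the same $d_+$, $v_j$, $\mu_j$ and $p_S$ as $P$. Take $\cK=\{P,sP\}$, with the same basis for both. The number $\alpha$ is common to the two models and $\Psi$ is scale invariant, so they have the same $q_k$ and $\cD_1=0$. Since $\beta<\rho_0$, the bound \eqref{eq:D2} tends to zero as $m\to\infty$. Lemma \ref{lem:two} shows that the two laws are not mutually singular. For $s\ne1$ the two models differ in $\rho$ and in every $p_i(0)$, so none of these parameters has a consistent estimator.
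\end{proof}

\end{document}
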